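# The Cost of an Unknown Clock: Minimax Rates for Sampling Non-Bandlimited Dispersive Fields with a Location and Time Unaware Mobile Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile sensor that records neither locations nor times can estimate a field of fixed bandwidth from $n$ samples with mean squared error $O(1/n)$. A fully informed sensor has the same rate, so this does not show what the missing information is worth. This work determines its worth for fields that are not bandlimited.

The field is one dimensional and periodic, with Sobolev smoothness $s>1/2$. It obeys a known constant coefficient PDE with dispersion of order $\alpha\ge2$ and damping of order $\beta\le\alpha-1$, and its modes are separated in frequency as seen by the sensor. The locations and times come from two independent renewal processes with known means, bounded spacings, and a bounded density for the time spacing. Under Gaussian noise, the minimax mean squared error is shown to be of order
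$$n^{-2s/\max\{2s+1+\beta,\ s+\alpha,\ \alpha+1\}},$$
up to a logarithmic factor that enters only when the maximum equals $s+\alpha$. Revealing all locations leaves this exponent unchanged. Revealing only the timestamps gives the rate $n^{-2s/(2s+1+\beta)}$ of a fully informed sensor. The best rate for linear estimators is also found, and it is polynomially suboptimal when $s<\alpha-\beta-\frac12$.

## I. Introduction

Positioning hardware and an accurate clock both add to the cost of a mobile sensor. Salgia and Kumar [1] proposed to omit both. Their field evolves under a known linear partial differential equation (PDE), and it is read at the points of two unknown renewal processes. They treat the readings as if they lay on a uniform grid, and obtain error $O(1/n)$ for a field of fixed bandwidth.

A designer needs to know more than this. What accuracy is lost, which of the two instruments matters, and can better processing replace it? The rate for a fixed bandwidth cannot answer these questions, because the sampling errors eventually become much smaller than every wavelength and period of the field. For a field of finite smoothness, the bandwidth to be recovered grows with $n$. The accumulated clock error can then span many periods of the modes being estimated.

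This work answers the three questions for the dispersive equations and the sampling model of Section II. For all but countably many sensor speeds, these equations include the Schrödinger, damped beam, Airy and linear KdV–Burgers equations. Put
$$\Gamma_0=2s+1+\beta,\qquad \Gamma=\max\{\Gamma_0,\ s+\alpha,\ \alpha+1\},\qquad \Gamma_{\rm lin}=\max\{\Gamma_0,\ s+\alpha+\tfrac12\}.$$
For $s>1/2$ and Gaussian noise, Theorems 1 and 2 give the following rates.

| Information besides the readings | Estimators | Minimax error |
|---|---|---|
| timestamps, with or without locations | all | $n^{-2s/\Gamma_0}$ |
| none, or locations only | all | $n^{-2s/\Gamma}$ |
| none, or locations only | linear | $n^{-2s/\Gamma_{\rm lin}}$ |

The upper and lower bounds match up to constants, except for a factor $(\log n)^{s/(s+\alpha)}$ in the second row when $\Gamma=s+\alpha$.

The three terms of $\Gamma$ have distinct causes. A component with wavenumbers near $L$ has size at most $L^{-s}$ and oscillates at frequency $L^\alpha$. The clock drifts by $\sqrt{t/n}$ in time $t$, so the initial phase is lost after time $nL^{-2\alpha}$.

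1. *Noise.* About $L$ coefficients must be estimated from the $nL^{-\beta}$ samples taken before they decay. This requires $L^{2s+1+\beta}\lesssim n$.
2. *Phase tracking.* The component must be detectable in the $n^2L^{-2\alpha}$ samples taken before its phase is lost. This requires $L^{s+\alpha}\lesssim n$.
3. *Late arrival.* A wave packet travels at speed $L^{\alpha-1}$, so it can stay away from the sensor for time $L^{1-\alpha}$. It must arrive before its phase is lost. This requires $L^{\alpha+1}\lesssim n$.

The upper bound shows that there is no further polynomial obstruction. The estimator uses the unknown field as its own clock. In each octave of wavenumbers it aligns short blocks of readings with each other, which recovers the octave up to a time shift. It then finds that shift from the first block.

*Prior Art*: Mobile sampling along known paths was studied by Unnikrishnan and Vetterli [2]. Kumar [3] introduced the renewal model for a location-unaware sensor and proved the $O(1/n)$ bound for static bandlimited fields. Autoregressive spacings were treated in [4]. The closest work is [1], whose model is used here with the changes listed in Section II. Independent jitter about a grid was studied in [5], [6], and correlated clock jitter is corrected in [7] with the help of known pilot samples. Jaming and Komornik [8] and Wang and Wang [9] proved observability of dispersive equations from a known line in space-time.

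Several known ideas are used below. The test functions of Lemma 1 follow the methods of Ingham [10] and Haraux [11]. Aligning noisy shifted copies of a signal is the multi-reference alignment problem [12]–[14], in which the signal is sought only up to a shift. The balance between phase drift and noise is familiar from phase-locked loops [15].

The contributions here are (i) minimax rates for non-bandlimited evolving fields under an accumulating clock error, including the late arrival regime, (ii) an estimator that needs no pilot and improves polynomially on all linear estimators in the range stated above, and (iii) a separation between the value of timestamps and that of locations.

*Notation*: Write $j=\sqrt{-1}$ and $\langle k\rangle=1+|k|$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\xi\|_{\rm rms}=(\mathbb E\|\xi\|^2)^{1/2}$. The constants $c,C$ and those in $\lesssim$ and $\asymp$ may depend on the fixed model parameters, but not on $n$, the field, or the octave. Throughout, $n$ is sufficiently large.

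## II. Field Model, Distortion, Sampling and Noise

### A. Field Model

The field $g(x,t)$ is complex valued, has period one in $x$, and solves
$$p(\partial_t)g=q(\partial_x)g .$$
Here $p,q$ are known polynomials of degrees $m,m'\ge1$, and $\alpha=m'/m$. Each $k\in\mathbb Z$ gives $m$ *modes* $\nu$, with $k_\nu=k$ and with $r_\nu$ ranging over the roots of $p(r)=q(j2\pi k)$. As in [1], it is assumed that $\Re r_\nu\le0$. For $s>1/2$, the class $\mathcal G_s$ consists of the fields
$$g(x,t)=\sum_\nu a_\nu e^{j2\pi k_\nu x+r_\nu t},\qquad \sum_\nu\langle k_\nu\rangle^{2s}|a_\nu|^2\le1 .$$
The condition $s>1/2$ gives $\sum|a_\nu|\lesssim1$, so point samples are well defined.

A sensor moving at speed $v$ sees mode $\nu$ as $e^{z_\nu t}$, where $z_\nu=r_\nu+j2\pi vk_\nu$. The PDE is called *dispersive of type $(\alpha,\beta)$* at speed $v$ if $\alpha\ge2$, $0\le\beta\le\alpha-1$, and the following conditions hold.

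- **(D1)** The $z_\nu$ are pairwise distinct.
- **(D2)** For large $|k_\nu|$, $\ |\Im r_\nu|\asymp|k_\nu|^\alpha$ and $1+|\Re r_\nu|\asymp|k_\nu|^\beta$.
- **(D3)** If $\kappa\ne\nu$ and $k_*=\max\{|k_\kappa|,|k_\nu|\}$ is large, then
$$|\Im(z_\kappa-z_\nu)|\gtrsim k_*^{\alpha-1},\qquad |\Re(z_\kappa-z_\nu)|\lesssim|\Im(z_\kappa-z_\nu)|/k_* .$$

These conditions are assumed unless stated otherwise. They are verified for concrete equations in Section V.

### B. Distortion Criterion

The distortion of an estimate $\hat G$ of the initial field is
$$\mathcal D[\hat G,g]=\mathbb E\int_0^1|\hat G(x)-g(x,0)|^2\,dx .$$
If $\hat G(x)=\sum\hat a_\nu e^{j2\pi k_\nu x}$, then $\mathcal D\le m\sum\mathbb E|\hat a_\nu-a_\nu|^2$. The upper bounds are proved for this sum, so they also hold for the field at any later time.

### C. Sampling Model

The locations and times are $S_i=X_1+\dots+X_i$ and $T_i=N_1+\dots+N_i$. The sequences $(X_i)$ and $(N_i)$ are independent, and consist of i.i.d. copies of $X$ and $N$. The laws of $nX$ and $nN$ do not depend on $n$, and
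$$0<nX\le\lambda,\qquad 0<nN\le\mu,\qquad \mathbb E[nX]=v,\qquad\mathbb E[nN]=1 .$$
The estimators use $s$, $v$ and $\mu$, but not the two laws. There are two changes from [1], apart from the general speed $v$. The number of samples is fixed at $n$, and $nN$ is assumed to have a density bounded by a constant $\rho$.

### D. Measurement Noise Model

The readings are
$$Y_i=g(S_i,T_i)+W_i,\qquad 1\le i\le n .$$
The $W_i$ are independent of each other and of the sampling points. They are sub-Gaussian, meaning that $\mathbb E\,e^{\Re(\bar xW_i)}\le e^{\sigma^2|x|^2}$ for all $x\in\mathbb C$. This is stronger than the finite variance assumed in [1].

## III. Field Estimation from the Readings

### A. Test Functions

For a compactly supported $f$, write $\tilde f(z)=\int f(t)e^{zt}dt$. Fix a smooth $w\ge0$ supported in $(0,1)$ with $\int w=1$, and put
$$w_{\kappa,h}(t)=h^{-1}w(t/h)e^{-z_\kappa t},\qquad\text{so that}\qquad \tilde w_{\kappa,h}(z)=\tilde w\big(h(z-z_\kappa)\big).$$
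By (D2), a constant $A\ge4$ can be fixed so that, for large $k_*$,
$$|\Im(z_\kappa-z_\nu)|\gtrsim k_*^\alpha\quad\text{whenever}\quad\min\{|k_\kappa|,|k_\nu|\}\le2k_*/A. \tag{1}$$
The next lemma is proved in Appendix A.

**Lemma 1.** *There are constants $C_0,k_1$ with the following properties.*

*(a) If $|k_\kappa|\ge J\ge k_1$, there is $\psi^J_\kappa$ supported in $[0,C_0J^{1-\alpha}]$ such that $\int|\psi_\kappa^J|\lesssim1$ and $\tilde\psi^J_\kappa(z_\nu)=\delta_{\kappa\nu}$ whenever $|k_\nu|\ge J$.*

*(b) For every $\kappa$ there is a smooth $\Psi_\kappa$ supported in $[0,1]$ such that $\tilde\Psi_\kappa(z_\nu)=\delta_{\kappa\nu}$ for all $\nu$. For each $\ell$, the norm $\|\Psi_\kappa\|_{C^\ell}$ is bounded by a polynomial in $\langle k_\kappa\rangle$.*

### B. Low Wavenumbers

For low wavenumbers the clock error can be ignored. Use
$$\hat a_\kappa=\frac1n\sum_{i=1}^n\Psi_\kappa(i/n)Y_i . \tag{2}$$

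**Lemma 2.** *There is $\delta>0$ such that (2) satisfies $\sum_{|k_\kappa|\le2n^\delta}\mathbb E|\hat a_\kappa-a_\kappa|^2\lesssim n^{-2s/(2s+1)}$.*

The proof is in Appendix C. Let $L_0$ be the smallest power of two with $L_0\ge n^\delta$. Every estimator below uses (2) for $|k_\kappa|<L_0$.

### C. Block Statistics for One Octave

Let $L\ge L_0$ be a power of two with $L^{\alpha+1}\le n$. Put
$$I=\{\kappa:L\le|k_\kappa|<2L\},\qquad \mathbf a=(a_\kappa)_{\kappa\in I},\qquad U(t)=\operatorname{diag}(e^{z_\kappa t})_{\kappa\in I}.$$
The time needed to separate these modes, and the time for which they survive, are represented by
$$h_-=C_0(L/A)^{1-\alpha},\qquad h_+=\max\{2h_-,\ L^{-\beta}/4\}\asymp L^{-\beta}.$$
Call $h\in[h_-,h_+]$ *admissible* if $H=nh$ is an integer. Since $nh_-\gtrsim L^2$, every point of this interval is within a factor two of an admissible value.

For admissible $h$ and $\kappa\in I$, let $f_\kappa=\psi_\kappa^{L/A}*w_{\kappa,h}$. Let $F$ be the matrix with entries $F_{\kappa i}=f_\kappa(i/n)/n$ for $1\le i\le2H$. With $B=\lfloor h_+/h\rfloor$, define
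$$\mathbf Z_b=F\,(Y_{2bH+1},\dots,Y_{2bH+2H})^T,\qquad b=0,\dots,B .$$
These blocks use at most $4nh_+\le n$ readings. Block $b$ starts at the unknown time $\tau_b=T_{2bH}$, and $\tau_0=0$. Put $s'=\min\{s,\alpha\}$.

**Lemma 3.** *If $h$ is admissible and $hL^{2\alpha}\lesssim n$, then $\|F\|^2\lesssim1/H$ and*
$$\mathbf Z_b=U(\tau_b)\mathbf a+\mathbf e_b+F\mathbf W_b,\qquad \mathbb E\|\mathbf e_b\|^2\lesssim\Delta:=\frac{hL^{2\alpha-2s'}}n .$$
*Here $\mathbf W_b$ is the noise in block $b$, and $\mathbf e_b$ depends only on the field and the sampling points.*

The proof is in Appendix C. The error $\mathbf e_b$ includes leakage and aliasing from all the other octaves. Its bound involves the clock drift within one block only. The drift accumulated before the block enters through $\tau_b$.

### D. Synchronization and the Upper Bounds

Let $\mathcal T=n^{-1}\mathbb Z\cap[0,2\mu h_+]$. The octave is estimated in two steps.

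1. *Alignment.* Choose $\hat{\mathbf x}\in\mathbb C^I$ and $\hat t_1,\dots,\hat t_B\in\mathcal T$ to minimize $\sum_{b=1}^B\|\mathbf Z_b-U(t_b)\mathbf x\|^2$.
2. *Anchoring.* Choose $\hat t\in\mathcal T\cup(-\mathcal T)$ to minimize $\|\mathbf Z_0-U(t)\hat{\mathbf x}\|$, and set $\hat{\mathbf a}=U(\hat t)\hat{\mathbf x}$.

**Theorem 1.** *Let the PDE be dispersive of type $(\alpha,\beta)$, let $s>1/2$, and assume the sampling and noise models of Section II. The following bounds hold uniformly over $g\in\mathcal G_s$.*

*(a) There is an estimator using only the readings for which*
$$\mathcal D\lesssim n^{-\frac{2s}{2s+1+\beta}}+\Big(\frac{\sqrt{\log n}}n\Big)^{\frac{2s}{s+\alpha}}+n^{-\frac{2s}{\alpha+1}} .$$

*(b) There is a linear estimator using only the readings for which $\mathcal D\lesssim n^{-2s/\Gamma_{\rm lin}}$.*

*(c) There is an estimator using the readings and the timestamps for which $\mathcal D\lesssim n^{-2s/\Gamma_0}$.*

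*Proof.* Each part chooses a cutoff $K\le n^{1/\Gamma_0}$. The octaves with $L_0\le L\le K$ are estimated, and all higher coefficients are set to zero. By Lemma 2 and the definition of $\mathcal G_s$, the low and the discarded modes contribute $O(K^{-2s})$. It remains to prove the same bound for the octaves.

**(a)** Take
$$K=\min\Big\{n^{1/\Gamma_0},\ \big(n/\sqrt{\log n}\big)^{1/(s+\alpha)},\ n^{1/(\alpha+1)}\Big\}.$$
Let $h$ be the admissible value nearest to $h^\circ=L^{s'-\alpha}\sqrt{\log n}$. Then
$$h\lesssim L^{1-\alpha}+h^\circ,\qquad 1/h\lesssim L^\beta+1/h^\circ . \tag{3}$$
In particular $hL^{2\alpha}\lesssim n$, so Lemma 3 applies.

Condition on the sampling points. The noise vector $(F\mathbf W_b)_{b\ge1}$ is sub-Gaussian with variance parameter $O(1/H)$. Alignment is least squares over $|\mathcal T|^B$ subspaces of dimension $O(L)$, and $|\mathcal T|\lesssim n$.

Since $\tau_b\le2\mu h_+$, it can be rounded down to some $\tau_b'\in\mathcal T$. This changes $U(\tau_b)\mathbf a$ by $O(L^{\alpha-s}/n)=O(\sqrt\Delta)$. The least squares bound of Lemma 8 in Appendix B now gives
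$$\mathbb E\,\frac1B\sum_{b=1}^B\|U(\hat t_b)\hat{\mathbf x}-U(\tau_b')\mathbf a\|^2\lesssim R:=\Delta+\frac{\log n}H+\frac L{BH}.$$
Some term of this sum is at most the average. Also $\|U(-\tau_b')\|\lesssim1$, because $\tau_b'\lesssim L^{-\beta}$. Taking $t=\hat t_b-\tau_b'$ for that term shows that
$$\mathbb E\min_{t\in\mathcal T\cup(-\mathcal T)}\|U(t)\hat{\mathbf x}-\mathbf a\|^2\lesssim R .$$

Next, $\mathbf Z_0=\mathbf a+\mathbf e_0+F\mathbf W_0$, and $\mathbf W_0$ is independent of $(\hat{\mathbf x},\mathbf e_0)$. Conditionally on this pair, anchoring is least squares over $O(n)$ points. A second use of Lemma 8 gives $\mathbb E\|\hat{\mathbf a}-\mathbf a\|^2\lesssim R$.

By (3), $BH\asymp nL^{-\beta}$ and $\log n\lesssim L$,
$$R\lesssim\frac1n\Big(L^{1+\beta}+L^{\alpha-s'}\sqrt{\log n}+L^{\alpha+1-2s'}\Big).$$
Sum over the powers of two $L\le K$. A term with a positive power of $L$ sums to a constant times its value at $K$, which is at most $K^{-2s}$. For the last two terms this uses the fact that a positive power forces $s'=s$. A term with a nonpositive power sums to $O((\log n)^{3/2}/n)=O(K^{-2s})$.

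**(b)** Take $K=n^{1/\Gamma_{\rm lin}}$, so that $K^{\alpha+1}\le n$. Use $\hat{\mathbf a}=\mathbf Z_0$, with $h$ the admissible value nearest to $L^{s'-\alpha+1/2}$. This target exceeds $h_-$ because $s'>1/2$. Hence $hL^{2\alpha}\lesssim L^{s'+\alpha+1/2}\le n$, and Lemma 3 gives
$$\mathbb E\|\mathbf Z_0-\mathbf a\|^2\lesssim\Delta+\frac LH\lesssim\frac{L^{\alpha-s'+1/2}+L^{1+\beta}}n .$$
If $s>\alpha$, the second term dominates. In either case the sum over octaves is $O(K^{-2s})$.

**(c)** If $\beta=\alpha-1$, then $\Gamma_0>\max\{s+\alpha,\alpha+1\}$ and part (a) suffices. Otherwise take $K=n^{1/\Gamma_0}$ and $H=\lfloor nL^{-\beta}\rfloor$. For $L\le|k_\kappa|<2L$, set
$$\hat a_\kappa=\frac1H\sum_{i=1}^Hw(i/H)\,e^{-j2\pi k_\kappa vi/n-r_\kappa T_i}\,Y_i .$$
The exponential factor is bounded, so the noise contributes $O(H^{-1/2})$ in rms. Since $\|S_i-vi/n\|_{\rm rms}\lesssim n^{-1/2}$, mode $\kappa$ contributes $a_\kappa$ with rms error $O(|a_\kappa|L/\sqrt n+1/H)$.

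A mode $\nu\ne\kappa$ contributes $a_\nu$ times a sum of the form in Lemma 6 of Appendix B, with
$$\xi=\exp\big(j2\pi(k_\nu X-k_\kappa v/n)+(r_\nu-r_\kappa)N\big).$$
Put $x=|z_\nu-z_\kappa|/n$. The mean of the exponent has modulus $x$. The exponent itself is $O(x)$, by (D3) and $\alpha\ge2$. Moreover,
$$|\Im(r_\nu-r_\kappa)|/n\ge cx-Ck_*/n .$$
The last term is $o(1)$ if $k_*\le AL$, and it is $o(x)$ otherwise by (1). Lemma 7(b) therefore applies, and $\varphi=\mathbb E\xi$ satisfies
$$|\xi-\varphi|\lesssim\min\{1,x\}\lesssim|1-\varphi|,\qquad H|1-\varphi|\gtrsim\min\{H,L^{\alpha-1-\beta}\}\gtrsim n^c .$$
By Lemma 6 with large $\ell$, mode $\nu$ contributes $O(|a_\nu|H^{-1/2})$ in rms. Since $\sum|a_\nu|\lesssim1$, the squared error in the octave is
$$O\big(L^{2-2s}/n+L/H\big)=O\big(L^{1+\beta}/n\big).$$
These errors sum to $O(K^{-2s})$. ∎

## IV. Lower Bounds on the Distortion

For $k_0$ large, $q(j2\pi\zeta)$ avoids the critical values of $p$ on the half-plane $\Re\zeta>k_0$. There is therefore an analytic root $r(\zeta)$ of $p(r)=q(j2\pi\zeta)$ on that half-plane, and $|r(\zeta)|\asymp|\zeta|^\alpha$. All fields in this section are built from the modes $e^{j2\pi kx+r(k)t}$. The noise is i.i.d. circular Gaussian with a fixed positive variance.

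The first lemma shows that a field which is weak at the start of the record cannot be distinguished from its time shift.

**Lemma 4.** *Let $g\in\mathcal G_s$, $\theta>0$ and $g^\theta(x,t)=g(x,t+\theta)$. Let $H=H_n\to\infty$. Suppose that $|g|,|g^\theta|\le\gamma$ at $(S_i,T_i)$ for all $i\le H$, almost surely. Then $g^\theta\in\mathcal G_s$, and the laws of $(Y_i,S_i)_{i\le n}$ under $g$ and $g^\theta$ are within total variation distance*
$$C\gamma\sqrt H+Cn\theta/\sqrt H+o(1).$$

*Proof.* Membership in $\mathcal G_s$ follows from $\Re r_\nu\le0$. Under each field, replace the first $H$ readings by pure noise. This changes each law by at most $C\gamma\sqrt H$.

The two modified laws are the images of the laws of $T_H$ and $T_H+\theta$ under the same Markov kernel. This holds because the locations, the noise and the later time spacings are independent of $T_H$.

By Prokhorov's theorem [16], standardized sums of i.i.d. variables with a density and finite variance converge to the normal law in total variation. Since $T_H$ has standard deviation $\asymp\sqrt H/n$, the distance between the laws of $T_H$ and $T_H+\theta$ is at most $Cn\theta/\sqrt H+o(1)$. ∎

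The second lemma constructs a wave packet of unit energy that arrives late. It does not need (D1)–(D3).

**Lemma 5.** *For a large integer $L$, let*
$$g_L(x,t)=\binom{2L}L^{-1/2}\sum_{i=0}^L(-1)^i\binom Li e^{j2\pi(4L+i)x+r(4L+i)t}.$$
*Then $\int_0^1|g_L(x,0)|^2dx=1$. There is $c_1>0$ such that $|g_L(x,t)|\le2(3/4)^L$ whenever $|x|\le c_1$ and $0\le t\le c_1L^{1-\alpha}$.*

*Proof.* The first claim is the identity $\sum_i\binom Li^2=\binom{2L}L$. By the residue theorem, the sum defining $g_L$ equals
$$\pm\frac{L!}{2\pi j}\oint_{|\zeta-9L/2|=2L}\frac{e^{j2\pi\zeta x+r(\zeta)t}}{\prod_{i=0}^L(\zeta-4L-i)}\,d\zeta .$$
Each factor in the denominator has modulus at least $3L/2$, and $L!\le L^L$. The expression is thus bounded by $\frac43(2/3)^L\exp(4\pi L|x|+CL^\alpha t)$. Take $c_1$ small. ∎

**Theorem 2.** *Let the PDE be dispersive of type $(\alpha,\beta)$, let $s>1/2$, and let the noise be Gaussian as above. Fix any spacing laws allowed in Section II-C. Even if these laws are known, $\sup_{g\in\mathcal G_s}\mathcal D[\hat G,g]$ is at least a constant times*

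*(a) $n^{-2s/\Gamma_0}$, for every estimator using the readings, locations and timestamps;*

*(b) $n^{-2s/\Gamma}$, for every estimator using the readings and locations;*

*(c) $n^{-2s/\Gamma_{\rm lin}}$, for every estimator that is affine in the readings, with coefficients that may depend on the locations.*

*Proof.* **(a)** Let $L=\lceil n^{1/\Gamma_0}\rceil$ and $\gamma=cL^{-s-1/2}$. Take $a_k=\pm\gamma$ for $L\le k<2L$. For small $c$, all these fields lie in $\mathcal G_s$.

By convexity, $\mathbb Ee^{-xN}\le1-(1-e^{-\mu x/n})/\mu$ for $x\ge0$. With (D2), this gives
$$\sum_{i\le n}\mathbb Ee^{2\Re r(k)T_i}\lesssim nL^{-\beta},$$
a bound that is trivial when $\beta=0$. Changing one sign therefore gives Kullback–Leibler divergence $O(\gamma^2nL^{-\beta})=O(c^2)$. Assouad's lemma [17, Ch. 2] yields the lower bound $c'L\gamma^2\asymp L^{-2s}$.

**(b)** In view of (a), two bounds remain. Each uses a field $g$ with wavenumbers $\asymp L$ and energy $\asymp L^{-2s}$, together with its shift by $\theta=\eta L^{-\alpha}$ for a small constant $\eta$. Since $|r(k)|\theta\asymp\eta$,
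$$\int_0^1|g(x,0)-g^\theta(x,0)|^2dx=\sum_k|a_k|^2\,|1-e^{r(k)\theta}|^2\gtrsim\eta^2L^{-2s}.$$
If the distance in Lemma 4 is at most $1/2$, Le Cam's two-point bound [17, Ch. 2] gives distortion $\gtrsim L^{-2s}$ for one of the two fields.

*Phase tracking.* Take $L=\lceil n^{1/(s+\alpha)}\rceil$, $H=\lceil L^{2s}\rceil$ and $g=\eta L^{-s}e^{j2\pi Lx+r(L)t}$. Lemma 4 applies with $\gamma=\eta L^{-s}$. Both $\gamma\sqrt H$ and $n\theta/\sqrt H$ are $O(\eta)$. For small $\eta$ this proves the bound $n^{-2s/(s+\alpha)}$.

*Late arrival.* Take $L=\lceil n^{1/(\alpha+1)}\rceil$, $g=(6L)^{-s}g_L$ and
$$H=\lfloor c_1nL^{1-\alpha}/(2\mu)\rfloor\asymp L^2 .$$
For $i\le H$, one has $S_i\le c_1$ and $T_i+\theta\le c_1L^{1-\alpha}$. By Lemma 5, one may take $\gamma=2(3/4)^L$ in Lemma 4, so $\gamma\sqrt H\to0$. Also $n\theta/\sqrt H=O(\eta)$. This proves the bound $n^{-2s/(\alpha+1)}$.

**(c)** Let $L=\lceil n^{1/(s+\alpha+1/2)}\rceil$ and $\gamma=cL^{-s-1/2}$. For $L\le k<2L$, draw the $a_k$ independently and uniformly from the circle of radius $\gamma$. Condition on the locations.

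The $k$-th Fourier coefficient of the estimate has the form $\hat a_k=d_0+\sum_i d_iY_i$. With $\varphi=\mathbb Ee^{r(k)N}$, one has $|\mathbb E\,Y_i\bar a_k|=\gamma^2|\varphi|^i$. If $\sigma_0^2$ is the noise variance, then
$$\mathbb E|\hat a_k-a_k|^2\ge\gamma^2-2\gamma^2\sum_{i\ge1}|d_i||\varphi|^i+\sigma_0^2\sum_{i\ge1}|d_i|^2\ge\gamma^2-\frac{\gamma^4}{\sigma_0^2}\sum_{i\ge1}|\varphi|^{2i}.$$
By Lemma 7(a), the last sum is $O(n^2L^{-2\alpha})=O(L^{2s+1})$. For small $c$, the right side is at least $\gamma^2/2$. Summing over $k$ gives a lower bound of order $L^{-2s}$. Together with (a), this proves (c). ∎

## V. Examples

Two modes with different wavenumbers have equal $z_\nu$ for at most one speed. If the roots at each wavenumber are simple, (D1) therefore holds outside a countable set of speeds. It remains to check (D2) and (D3).

*Real equations of odd order.* Let $g_t=q(\partial_x)g$, where $q$ is real, has odd degree $\alpha\ge3$, and satisfies $\Re q(j2\pi k)\le0$. Let $\beta$ be the highest even order present, or zero if there is none. Then $\Im z$ is an odd polynomial of degree $\alpha$ in $k$, and (D2) holds. For wavenumbers $k\ne l$ with $k_*$ large,
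$$|\Im(z_k-z_l)|\asymp k_*^{\alpha-1}|k-l|,\qquad|\Re(z_k-z_l)|\lesssim k_*^{\alpha-2}|k-l| ,$$
which gives (D3).

*Schrödinger and damped beam equations.* Consider
$$g_t=j\chi g_{xx}\qquad\text{and}\qquad g_{tt}+d_1g_t=d_2g_{xx}-\chi^2g_{xxxx},$$
with $\chi,d_1>0$ and $d_2\ge0$, and with simple roots. The first equation simulated in [1] has the second form. Here $r=\pm j4\pi^2\chi k^2+O(1)$, so (D2) holds with $(\alpha,\beta)=(2,0)$. Modes with opposite signs are separated by $\gtrsim k_*^2$. For equal signs,
$$|\Im(z_k-z_l)|=4\pi^2\chi\,|k-l|\,\Big|k+l\pm\frac v{2\pi\chi}\Big|+O(1).$$
One of $|k-l|$ and $|k+l|$ is at least $k_*$. Hence (D3) holds if $v/(2\pi\chi)\notin\mathbb Z$, the non-integer slope condition familiar from [8].

For these speeds and $s>1/2$, the theorems give the following exponents.

| Equation | $(\alpha,\beta)$ | $\Gamma$ | Timestamps improve the exponent |
|---|---|---|---|
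| Schrödinger, damped beam | $(2,0)$ | $\max\{3,\ 2s+1\}$ | iff $s<1$ |
| Airy, $g_t=-g_{xxx}$ | $(3,0)$ | $\max\{4,\ s+3,\ 2s+1\}$ | iff $s<2$ |
| $g_t=-g_{xxx}+g_{xx}$ | $(3,2)$ | $2s+3$ | never |

The Airy equation shows all three regimes. At $s=3/2$, its error is of order $n^{-3/4}$ with timestamps. Without them it is $n^{-2/3}$ up to a logarithm, while the best linear estimator has error $n^{-3/5}$.

*Diffusive equations.* Some restriction on the damping is necessary for a polynomial rate. Suppose that $\alpha\ge2$ and $\Re r(k)\le-ck^\alpha$ for large $k$, as for the heat equation. Then $|g_L|\le e^{-c'L}$ for $t\ge c_1L^{1-\alpha}$. Take $L=\lceil C\log n\rceil$. With probability tending to one, all earlier samples have $S_i\le c_1$, so Lemma 5 applies to them. For large $C$, every sample of $g_L$ then has modulus at most $1/n$. Under Gaussian noise, Le Cam's bound for the fields $0$ and $(6L)^{-s}g_L$ gives minimax error $\gtrsim(\log n)^{-2s}$, even with known locations and times.

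## VI. Conclusions

For Sobolev fields with $s>1/2$ and equations satisfying (D1)–(D3), the minimax exponent of a location and time unaware sensor was determined under Gaussian noise. It is set by the worst of three effects: noise, phase tracking and late arrival. Locations never improve the exponent, and timestamps improve it exactly when $s<\max\{\alpha-\beta-1,\ (\alpha-\beta)/2\}$.

The logarithmic gap at $\Gamma=s+\alpha$ remains open. The alignment step searches over exponentially many time assignments, and no efficient algorithm for it is claimed. Equations that violate (D3), and fields in several spatial dimensions, are not covered.

## Appendix A

This appendix proves Lemma 1.

**(a)** For $k=|k_\kappa|$ large, put $h_\kappa=C_0k^{1-\alpha}$ with $C_0\ge1$. Let $u_\kappa=w_{\kappa,h_\kappa}$ and $G_{\kappa\nu}=\tilde u_\kappa(z_\nu)$. Then $G_{\kappa\kappa}=1$, and $\int|u_\kappa|\le e^{CC_0}$ because $\beta\le\alpha-1$. With $y_\nu=h_\kappa|\Im(z_\nu-z_\kappa)|$, two integrations by parts give
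$$|G_{\kappa\nu}|\le Cy_\nu^{-2}\max\{1,e^{h_\kappa\Re(z_\nu-z_\kappa)}\}.$$
In this part, $c$ and $C$ do not depend on $C_0$. The maximum is always at most $e^{CC_0}$. By (D3), it is at most $2$ when $y_\nu\le\sqrt k$.

Among modes with $|k_\nu|\ge k/A$, the numbers $h_\kappa\Im z_\nu$ are $cC_0$-separated by (D3). The other $O(k)$ modes have $y_\nu\ge ck$ by (1). Hence
$$\sum_{\nu\ne\kappa}|G_{\kappa\nu}|\le CC_0^{-2}+Ce^{CC_0}k^{-1/2}.$$
Choose $C_0$ and then $k_1$ so that this is at most $1/2$ for $k\ge k_1$, and so that $C_0k_1^{1-\alpha}\le1/2$.

Restrict $G$ to the modes with $|k_\nu|\ge J$. Its Neumann series gives an inverse with absolute row sums at most $2$. The function $\psi^J_\kappa=\sum_\nu(G^{-1})_{\kappa\nu}u_\nu$ has the required properties.

**(b)** Let $P(z)=\prod_{|k_\nu|<k_1}(z-z_\nu)$. For $|k_\kappa|\ge k_1$, set
$$\Psi_\kappa=P(z_\kappa)^{-1}P(-\partial_t)\big(\psi_\kappa^{k_1}*u_\kappa\big).$$
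Its transform equals $\delta_{\kappa\nu}$ at every $z_\nu$. By (D1) and (D2), $|P(z_\kappa)|\gtrsim1$. Putting all derivatives on $u_\kappa$ gives the polynomial bounds.

Finitely many modes $\kappa$ remain. Fix $\kappa_0$ with $|k_{\kappa_0}|\ge k_1$. The entire function $(z-z_{\kappa_0})\tilde\Psi_{\kappa_0}(z)$ is not identically zero and vanishes at every $z_\nu$. It is the transform of a smooth function supported in $[0,1]$. Divide it by the highest power of $z-z_\kappa$ that leaves it entire, and normalize its value at $z_\kappa$ to one.

Each division preserves smoothness and support. Indeed, if $\tilde f(z_\kappa)=0$, then $\tilde f(z)/(z-z_\kappa)$ is the transform of $-e^{-z_\kappa t}\int_0^tf(t')e^{z_\kappa t'}dt'$. ∎

## Appendix B

This appendix collects three probabilistic estimates.

**Lemma 6.** *Let $V$ be smooth and supported in $[0,4]$. Let $\xi_1,\xi_2,\dots$ be i.i.d. with mean $\varphi$, and suppose that $|\xi_1|\le1+C/H$ and $|\xi_1-\varphi|\le d$. For each fixed $\ell\ge1$,*
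$$\Big\|\frac1H\sum_{i\ge1}V(i/H)\,\xi_1\cdots\xi_i\Big\|_{\rm rms}\lesssim\|V\|_{C^\ell}\Big((1+H|1-\varphi|)^{-\ell}+\frac d{\sqrt H\,|1-\varphi|}\Big).$$
*The last term is omitted when $d=0$.*

*Proof.* Products of $O(H)$ factors $\xi_u$ or $\varphi$ are bounded. The mean of the sum is $H^{-1}\sum V(i/H)\varphi^i$. Multiplying it by $(1-\varphi)^\ell$ replaces $V(i/H)$ by its $\ell$-th backward difference, which is $O(H^{-\ell}\|V\|_{C^\ell})$. Together with the trivial bound, this gives the first term.

The centered sum is a sum of $O(H)$ orthogonal terms,
$$\sum_u\xi_1\cdots\xi_{u-1}(\xi_u-\varphi)\cdot\frac1H\sum_{i\ge u}V(i/H)\varphi^{i-u}.$$
One summation by parts bounds the inner sum by $C\|V\|_{C^1}/|1-\varphi|$. This gives the second term. ∎

**Lemma 7.** *(a) For $r\in\mathbb C$,*
$$|\mathbb Ee^{rN}|\le e^{\mu(\Re r)_+/n}\big(1-c\min\{1,|\Im r|/n\}^2\big).$$

*(b) Let $y=j\omega X+rN+z$, where $\omega\in\mathbb R$, $r,z\in\mathbb C$ and $(\Re r)_+/n+(\Re z)_+=o(1)$. Suppose that $x>0$ satisfies*
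$$|y|\lesssim x,\qquad|\mathbb Ey|\gtrsim x,\qquad|\Im r|/n\ge cx-o(1).$$
*Then $|1-\mathbb Ee^y|\gtrsim\min\{1,x\}$.*

*Proof.* **(a)** Let $\omega_0=\Im r/n$, which may be assumed nonzero, and fix an angle $\vartheta$. Consider the set of $u\in[0,\mu]$ for which $\omega_0u-\vartheta$ is within $\eta$ of $2\pi\mathbb Z$. It has measure $O(\eta(1+1/|\omega_0|))$. For $\eta=c\min\{1,|\omega_0|\}$, the density bound shows that $nN$ avoids this set with probability at least $1/2$. Hence
$$\Re\big(e^{-j\vartheta}\mathbb Ee^{rN}\big)\le e^{\mu(\Re r)_+/n}\,\frac{1+\cos\eta}2 .$$
Maximize over $\vartheta$.

**(b)** If $x$ is below a small constant, use $\mathbb Ee^y-1=\mathbb Ey+O(x^2)$. Otherwise $|\Im r|\gtrsim n$. Independence of $X$ and $N$, with part (a), then gives $|\mathbb Ee^y|\le1-c'$. ∎

The last estimate is the standard oracle inequality for least squares.

**Lemma 8.** *Let $\mathbf Z=\mathbf m+\boldsymbol\Xi$ in a real Euclidean space, where $\mathbf m$ is fixed and $\mathbb Ee^{\langle\mathbf x,\boldsymbol\Xi\rangle}\le e^{\varepsilon^2\|\mathbf x\|^2}$ for all $\mathbf x$. Let $\mathcal M$ be a union of $Q$ affine subspaces of dimension at most $D$. Let $\hat{\mathbf m}$ be a point of $\mathcal M$ nearest to $\mathbf Z$. Then*
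$$\mathbb E\|\hat{\mathbf m}-\mathbf m\|^2\lesssim\operatorname{dist}(\mathbf m,\mathcal M)^2+\varepsilon^2(1+D+\log Q).$$

*Proof.* If $\mathbf m^*\in\mathcal M$ is nearest to $\mathbf m$, then
$$\|\hat{\mathbf m}-\mathbf m\|^2\le\|\mathbf m^*-\mathbf m\|^2+2\langle\boldsymbol\Xi,\hat{\mathbf m}-\mathbf m^*\rangle .$$
The vector $\hat{\mathbf m}-\mathbf m^*$ lies in one of $Q$ fixed linear spaces of dimension at most $D+1$. Let $M$ be the largest norm of the projections of $\boldsymbol\Xi$ onto these spaces. Each of their unit spheres has a $\frac12$-net of size at most $5^{D+1}$, so a union bound gives $\mathbb EM^2\lesssim\varepsilon^2(1+D+\log Q)$. Bound the inner product by $M(\|\hat{\mathbf m}-\mathbf m\|+\|\mathbf m^*-\mathbf m\|)$ and rearrange. ∎

## Appendix C

This appendix proves Lemmas 2 and 3.

*Proof of Lemma 2.* Fix $\epsilon>0$ with $3\epsilon<1/(2s+1)$, and an integer $\ell\ge1/\epsilon$. Put $M_\kappa=\|\Psi_\kappa\|_{C^\ell}$. The noise contributes $O(M_\kappa n^{-1/2})$ to (2) in rms. The coefficient of $a_\nu$ in (2) is
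$$E_\nu=\frac1n\sum_i\Psi_\kappa(i/n)\,e^{j2\pi k_\nu S_i+r_\nu T_i}.$$

Suppose first that $\langle k_\nu\rangle^\alpha\le n^\epsilon$. The exponential is 1-Lipschitz on the left half-plane. Replacing $(S_i,T_i)$ by $(vi/n,i/n)$ therefore changes $E_\nu$ by $O(M_\kappa n^{\epsilon-1/2})$ in rms. The resulting Riemann sum is $\delta_{\kappa\nu}+O(M_\kappa n^{\epsilon-1})$.

Suppose next that $\langle k_\nu\rangle^\alpha>n^\epsilon$. For small $\delta$ this implies $\nu\ne\kappa$. Apply Lemma 7(b) to $y=j2\pi k_\nu X+r_\nu N$ with $x=|k_\nu|^\alpha/n$. For $\xi=e^y$, it gives $|\xi-\varphi|\lesssim|1-\varphi|$ and $n|1-\varphi|\gtrsim n^\epsilon$. Lemma 6 with $H=n$ yields $\|E_\nu\|_{\rm rms}\lesssim M_\kappa n^{-1/2}$.

Since $\sum|a_\nu|\lesssim1$, it follows that $\mathbb E|\hat a_\kappa-a_\kappa|^2\lesssim M_\kappa^2n^{2\epsilon-1}$. By Lemma 1(b), $\delta$ can be chosen so that $\sum_{|k_\kappa|\le2n^\delta}M_\kappa^2\lesssim n^\epsilon$. ∎

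*Proof of Lemma 3.* Call $\nu$ *near* if $L/A\le|k_\nu|\le AL$, and *far* otherwise. The following facts are used throughout:
$$hL^\beta\lesssim1,\qquad hL^{\alpha-1}\gtrsim1,\qquad L^\alpha/n\le1/L,\qquad\Delta\ge n^{-2}.$$
Since $L\ge n^\delta$, a fixed $\ell$ can be chosen with $L^{1-\ell}\le1/n$.

*Step 1: the filters.* By construction, $\tilde f_\kappa(z_\nu)=\delta_{\kappa\nu}$ for near $\nu$. Also
$$f_\kappa(t)=h^{-1}V_\kappa(t/h)e^{-z_\kappa t},\qquad V_\kappa(y)=\int\psi_\kappa^{L/A}(t)\,e^{z_\kappa t}\,w(y-t/h)\,dt .$$
Each $V_\kappa$ is supported in $[0,2]$, and its derivatives of each order are uniformly bounded.

Apply Lemma 6 to $V_\kappa\bar V_{\kappa'}$ with the constant factor $\xi=e^{-(z_\kappa+\bar z_{\kappa'})/n}$. This gives
$$|(FF^*)_{\kappa\kappa'}|\lesssim H^{-1}\big(1+h|\Im(z_\kappa-z_{\kappa'})|\big)^{-2}.$$
By (D3), the numbers $h\Im z_\nu$ of the near modes are separated by a constant. The absolute row sums are therefore $O(1/H)$, and so $\|F\|^2\lesssim1/H$.

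Put $\zeta_\nu=e^{z_\nu/n}$. For $0\le u\le2H$, let $\Phi_u$ have entries $\zeta_\nu^{\,i-u}\mathbf 1_{\{i\ge u\}}$, where $1\le i\le2H$ and $\nu$ is near. Take a smooth $V\ge0$ supported in $[0,4]$ with $V\ge1$ on $[1,3]$. Then
$$\|\Phi_u\mathbf x\|^2\le\sum_iV(i/H)\Big|\sum_\nu x_\nu\zeta_\nu^{-H}\zeta_\nu^{\,i}\Big|^2\lesssim H\|\mathbf x\|^2,$$
by the same row sum argument and $|\zeta_\nu^{-H}|\lesssim1$. Consequently
$$\|F\Phi_u\|\lesssim1 . \tag{4}$$

*Step 2: near modes.* Condition on the sampling points up to index $2bH$, and number the later spacings from one. Put
$$c_\nu=a_\nu e^{j2\pi k_\nu S_{2bH}+r_\nu\tau_b},\qquad\xi_{u\nu}=e^{j2\pi k_\nu X_u+r_\nu N_u}.$$
The $i$-th noiseless reading of the block is $\sum_\nu c_\nu\xi_{1\nu}\cdots\xi_{i\nu}$. Let $\mathbf c(u)$ be the vector of the $c_\nu\xi_{1\nu}\cdots\xi_{u\nu}$ over near $\nu$. Then $\|\mathbf c(u)\|\lesssim L^{-s}$. Telescoping the products shows that the near modes contribute
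$$F\Phi_0\mathbf c(0)+\sum_{u=1}^{2H}F\Phi_u\big[(\boldsymbol\xi_u-\boldsymbol\zeta)\odot\mathbf c(u-1)\big] \tag{5}$$
to $\mathbf Z_b$, where $\odot$ is the entrywise product.

The exponent of $\xi_{u\nu}$ has mean $z_\nu/n$ and size $O(L^\alpha/n)$. Thus $\xi_{u\nu}-\zeta_\nu$ is the sum of a centered variable of size $O(L^\alpha/n)$ and a constant of size $O(L^{2\alpha}/n^2)$. The centered parts give orthogonal martingale differences. By (4), the sum over $u$ in (5) has rms norm at most a constant times
$$L^{-s}\Big(\frac{\sqrt HL^\alpha}n+\frac{HL^{2\alpha}}{n^2}\Big)\lesssim\sqrt\Delta .$$
The last inequality uses $HL^{2\alpha}/n^2=hL^{2\alpha}/n\lesssim1$.

The entry $(F\Phi_0)_{\kappa\nu}$ is a Riemann sum with step $1/H$ for
$$\int V_\kappa(y)e^{h(z_\nu-z_\kappa)y}dy=\delta_{\kappa\nu}.$$
The integrand is smooth and compactly supported. By the Euler–Maclaurin formula, the error is $O((hL^\alpha/H)^\ell)=O(L^{-\ell})$. Hence $F\Phi_0\mathbf c(0)$ is within $O(1/n)$ of $(c_\kappa)_{\kappa\in I}$.

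Finally, $c_\kappa=a_\kappa e^{z_\kappa\tau_b}e^{j2\pi k_\kappa(S_{2bH}-v\tau_b)}$, and unconditionally $\mathbb E(S_{2bH}-v\tau_b)^2\lesssim1/n$. Replacing $(c_\kappa)_{\kappa\in I}$ by $U(\tau_b)\mathbf a$ therefore costs $O(L^{2-2s}/n)=O(\Delta)$ in mean square.

*Step 3: far modes.* A far mode $\nu$ contributes to coordinate $\kappa$ the quantity $c_\nu$ times the sum in Lemma 6, with $V=V_\kappa$ and $\xi_u=\xi_{u\nu}e^{-z_\kappa/n}$. Here $|\xi_u|\le1+C/H$, and one may take $d\lesssim\min\{1,\langle k_\nu\rangle^\alpha/n\}$.

Put $x=\max\{L,|k_\nu|\}^\alpha/n$. The exponent of $\xi_u$ is $O(x)$, and its mean has modulus $\gtrsim x$ by (1). Also $|\Im r_\nu|/n\ge cx-CL^\alpha/n$. Lemma 7(b) gives $|1-\varphi|\gtrsim\min\{1,x\}$, and in particular $H|1-\varphi|\gtrsim hL^\alpha\gtrsim L$. By Lemma 6, the contribution has rms norm at most a constant times
$$|a_\nu|\Big(L^{-\ell}+H^{-1/2}\min\{1,\langle k_\nu\rangle/L\}^\alpha\Big).$$
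Since $1/2<s'\le\alpha$, the Cauchy–Schwarz inequality gives
$$\sum_\nu|a_\nu|\min\{1,\langle k_\nu\rangle/L\}^\alpha\lesssim L^{1/2-s'}.$$
Sum over $\nu$ by the triangle inequality, and then sum the squares over the $O(L)$ coordinates. The far modes have total mean square
$$O\Big(n^{-2}+\frac{L^{2-2s'}}{nh}\Big)=O(\Delta),$$
because $h^2\gtrsim L^{2-2\alpha}$. Steps 2 and 3 account for all of $\mathbf e_b$. ∎
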